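# CUPED under Adaptive Ramp-Up: Efficiency Gaps and a Sharp Bound on Type I Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Online platforms use CUPED to reduce the variance of A/B tests, and they often enlarge a test in batches whose sizes depend on the results so far. Zhang et al. (2026) derived design-based variances for CUPED in multi-arm and two-stage experiments with one batch and fixed group sizes. This paper extends their theorems to any number of batches, with sizes, allocations and weights chosen from earlier outcomes. When the weights sum to one, the variance formulas and the efficiency ranking persist, even if the allocation has no limit. Control of the Type I error does not persist: the ordinary CUPED $z$-test on a fresh, balanced batch can exceed its level when a pilot determines the size of that batch. We prove that if at most a fraction $p<1$ of the platform is enrolled, the error of weighted CUPED tests, including continuously monitored ones, is asymptotically at most

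$$\kappa(p)=\frac12\Big(1+\frac1{\sqrt{1-p}}\Big)$$

times its nominal value. No smaller factor is valid. At $p=1$ the error can be arbitrarily close to one, and we give a corrected confidence sequence that is valid for every $p$.

## 1 Introduction

CUPED adjusts the outcomes of an A/B test with pre-experiment covariates [2]. Its design-based theory treats the users as fixed and the assignment as random. This theory is well developed when group sizes are set in advance: see Lin [9] for two arms, Li and Ding [7] for several arms, and Yang, Qu and Li [16] for experiments on a random sample of a larger population.

Zhang et al. [18] recently examined which covariate mean the adjustment should use. Their Theorems 6.1 and 6.2 concern multi-arm experiments. Centering at the mean of the two compared arms loses an explicit amount of precision, and the standard variance estimator can then be too small. Their Theorems 7.1 and 7.2 treat two-stage sampling, in which a fraction $p$ of the platform is enrolled. In both settings a corrected variance estimator is conservative. All four theorems assume one batch, deterministic group sizes and one analysis.

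A ramp-up violates these assumptions. The experimenter inspects a pilot, chooses how much traffic to add, changes the allocation, drops arms, and may stop early. For independent observations, such decisions are handled by combination tests [1, 6], adaptively weighted estimators [3, 17] and confidence sequences [13]. On a finite platform the batches are dependent, because each batch changes the pool from which the next is drawn.

The closest design-based results do not cover this dependence. Li and Zhao [8] obtain variance formulas and Wald inference under adaptive assignment probabilities, for a fixed set of equally weighted units that are all enrolled. Ham et al. [4] and Lindon and Kallus [10] give confidence sequences for effects among the units enrolled so far. Waudby-Smith and Ramdas [15] target a population mean under sampling without replacement, using the values already drawn to correct for depletion. For a treatment effect those values are individual effects, which are never observed.

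This paper studies the platform-wide effect under adaptive ramp-up. Its contributions are the following.

- We extend the variance formulas of [18] to adaptive batch designs whose weights sum to one. One statement covers both multi-arm experiments and two-stage sampling (Section 3).
- We show that for general nonnegative weights and any stopping rule, depletion multiplies the nominal Type I error by at most $\kappa(p)$. The factor does not depend on the number of batches, arms or covariates (Section 4).
- We show that inflation occurs for every $p>0$, that $\kappa(p)$ is the best factor, and that no fixed critical value works at $p=1$ (Section 5).

The proofs use the classical martingale for sampling without replacement [14] and Robbins's normal mixture [13]. The lower bounds optimize a second-stage sample size, an idea due to Proschan and Hunsberger [11]. Their inflation comes from reusing first-stage data. Ours occurs even when those data are discarded.

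## 2 Preliminaries

### 2.1 Design-Based Framework

A platform has $N$ users and arms $0,\dots,K$. User $i$ has fixed potential outcomes $Y_i(k)$ and covariates $X_i\in\mathbb R^d$. Both $K\ge1$ and $d$ are fixed. Let $\mu_k$ and $\bar X$ be the platform means. The target is $\tau=\mu_1-\mu_0$.

For $k=0,1$, let $\theta_k$ be the platform least-squares slope of $Y(k)$ on $X$, and put

$$e_i(k)=Y_i(k)-\mu_k-\theta_k^\top(X_i-\bar X).$$

Let $\sigma_k^2$ and $\sigma_\tau^2$ be the platform variances of $e(k)$ and $e(1)-e(0)$. Let $S_x$ be the covariance matrix of $X$, and set

$$\Delta^2=(\theta_1-\theta_0)^\top S_x(\theta_1-\theta_0).$$

An *adaptive design* enrolls at most $n\le N$ users in nonempty batches. Before batch $b$, the experimenter chooses

- the group sizes $n_{b0},\dots,n_{bK}$;
- an analysis weight $w_b\ge0$;
- a probability vector $\gamma_b=(\gamma_{b0},\dots,\gamma_{bK})$, which defines a local covariate mean.

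The groups are then drawn uniformly at random, as disjoint sets, from the users not yet enrolled. These choices, and the decision to stop, may be arbitrary functions of the earlier groups, their data and an independent random seed. The number of batches may be random and may grow with $n$.

We consider sequences of platforms and designs with $n\to\infty$ and $n/N\to p\in[0,1]$.

**Condition 1.** The platform averages of $Y_i(0)^4$, $Y_i(1)^4$ and $|X_i|^4$ are bounded.

**Condition 2.** The covariance matrix of $(Y(0),Y(1),X)$ converges. The limit of $S_x$ is positive definite, and the limits of $\sigma_0^2$ and $\sigma_1^2$ are positive.

**Condition 3.** There is a constant $L$ such that, on every realization and for all $b,k$,

$$nw_b\le L\min(n_{b0},n_{b1}),\qquad nw_b\gamma_{bk}\le Ln_{bk}.$$

Condition 3 says that no user receives weight above $L/n$. It replaces the assumption of deterministic, convergent allocations in [18]. Terms with zero weight are omitted from all sums. In limit statements, platform quantities stand for their limits.

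### 2.2 CUPED across Batches

Let $\hat\theta_k$ and $\hat\sigma_k^2$ be the least-squares slope and residual variance from all users enrolled so far in arm $k$. As a safeguard, use the slope $\hat\theta_k=0$ unless the covariate covariance matrix of that arm is at least $S_x/2$.

With $\bar Y_{bk}$ and $\bar X_{bk}$ denoting group means in batch $b$, define

$$\hat\tau_{1,b}=\{\bar Y_{b1}-\hat\theta_1^\top(\bar X_{b1}-\bar X)\}-\{\bar Y_{b0}-\hat\theta_0^\top(\bar X_{b0}-\bar X)\}.$$

Define $\hat\tau_{2,b}$ in the same way, with $\bar X$ replaced by the local mean $\sum_k\gamma_{bk}\bar X_{bk}$. For $r=1,2$, summing over completed batches, put

$$H=\sum_bw_b,\qquad \hat\tau_r=\frac1H\sum_bw_b\hat\tau_{r,b},\qquad T_r=\sqrt n\sum_bw_b(\hat\tau_{r,b}-\tau).$$

The associated variance terms are

$$V_1=n\sum_bw_b^2\Big(\frac{\sigma_1^2}{n_{b1}}+\frac{\sigma_0^2}{n_{b0}}\Big),\qquad G=n\sum_bw_b^2\sum_k\frac{\gamma_{bk}^2}{n_{bk}},\qquad V_2=V_1+G\Delta^2.$$

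Substituting $\hat\theta_k$ and $\hat\sigma_k^2$ gives $\hat\Delta^2$, $\hat V_1$ and $\hat V_2$. For one batch of weight one, $\hat V_1/n$ is the standard post-CUPED variance estimator.

Fix $\varepsilon>0$. A *look* is the end of any batch at which arms 0 and 1 each contain at least $\varepsilon n$ users in total. We write $\bar\Phi=1-\Phi$ for the normal tail. For a fixed $\rho>0$ and $0<\alpha<1$, Robbins's boundary is

$$R_\alpha(v)=\Big\{(v+\rho)\log\frac{v+\rho}{\rho\alpha^2}\Big\}^{1/2},$$

and we set $R_0=\infty$.

**Remark.** With probability tending to one, the safeguard is inactive at all looks. Some safeguard is nevertheless needed for statements about true variances, including those of [18].

Take $n=N$ divisible by six, three equal arms, and $Y_i(0)=(-1)^i$. Let $(X_i,Y_i(1))$ be $(3^{-N}i/N,\,i/N)$ for $i\le N/2$, and $(i/N,\,0)$ otherwise. Consider an assignment that puts arm 1 in the first half and arm 0 in the second. It has probability at least $3^{-N}$, and it makes the unguarded $\hat\tau_1$ of order $3^N$. That estimator is bounded in probability, so its variance diverges.

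## 3 Multi-Arm and Two-Stage Experiments with Adaptive Batches

This section assumes that the final total weight is $H=1$ on every realization. One example is a fixed number of equally weighted batches with adaptive sizes. More generally, each batch may take a data-dependent share of the weight that remains.

**Theorem 3.1.** *Assume Conditions 1–3 and $H=1$. For every $p\in[0,1]$, both estimators have bias $o(n^{-1/2})$, and*

$$n\operatorname{var}(\hat\tau_1)=\mathbb EV_1-p\sigma_\tau^2+o(1),$$

$$n\operatorname{var}(\hat\tau_2)=n\operatorname{var}(\hat\tau_1)+(\mathbb EG-p)\Delta^2+o(1).$$

*Moreover, $G\ge1$ on every realization.*

The platform mean is therefore asymptotically at least as efficient as every local mean. This holds even for designs that react to the covariate imbalance of earlier batches. The finite-population reduction $p\sigma_\tau^2$ is the same for all designs.

With one batch, the theorem gives the formulas of [18].

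- **Multi-arm experiments.** Take $n=N$ and arm fractions $q_0,q_1,q_2$, and pool arms 0 and 1 for the local mean. Then $G=1/(1-q_2)$. The gap is $q_2\Delta^2/(1-q_2)$, as in their Theorem 6.1.
- **Two-stage sampling.** Take two arms with fractions $p_0,p_1$. Then $\hat\tau_2$ is CUPED with the common slope $\gamma_0\hat\theta_1+\gamma_1\hat\theta_0$. The choice $\gamma_1=p_1$ gives their split-sample estimator, with $G=1$. The choice $\gamma_1=p_0$ has the limiting slope of their full-sample estimator, with $G=1+(p_1-p_0)^2/(p_0p_1)$. These values give the variances in their Theorem 7.1.

The variance correction also extends. Define

$$\hat U_1=\hat V_1,\qquad \hat U_2=\hat V_1+(G-n/N)\hat\Delta^2.$$

**Theorem 3.2.** *Under the assumptions of Theorem 3.1, the following hold for $r=1,2$.*

*(a) $\mathbb E\hat U_r-n\operatorname{var}(\hat\tau_r)\to p\sigma_\tau^2$. Without the correction,*

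$$\mathbb E\hat V_1-n\operatorname{var}(\hat\tau_2)=p\sigma_\tau^2-(\mathbb EG-p)\Delta^2+o(1).$$

*(b) If $\hat U_r$ converges in probability to a constant $u$, then $\sqrt n(\hat\tau_r-\tau)\Rightarrow \mathcal N(0,u-p\sigma_\tau^2)$.*

*(c) Whether or not $\hat U_r$ converges, $\limsup \mathbb P\{\sqrt n|\hat\tau_r-\tau|\ge R_\alpha(\hat U_r)\}\le\alpha$.*

For one batch, part (a) gives the split-sample estimation gaps of Theorems 6.2 and 7.2 in [18]. Part (b) justifies the Wald interval when the variance stabilizes. Otherwise part (c) supplies a wider interval.

## 4 Type I Error under Adaptive Weights and Stopping

Adaptive tests usually leave $H$ random. A combination test chooses its weights to stabilize $\hat V_r$, and a sequential test stops at a data-dependent look. Both are calibrated by treating $T_r$ as a standard Brownian motion $\mathcal B$ observed at time $\hat V_r$. The nominal error of a boundary $g$ is thus

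$$\alpha(g)=\mathbb P\{\mathcal B(v)\ge g(v)\text{ for some }v\ge0\}.$$

On a finite platform this approximation omits a drift. If the enrolled users have below-average effects, the remaining users have above-average effects, and the design can react to that. The next theorem bounds the consequence.

**Theorem 4.1.** *Assume Conditions 1–3 and $p<1$, and let $r\in\{1,2\}$.*

*(a) For every lower semicontinuous $g:[0,\infty)\to(-\infty,\infty]$,*

$$\limsup\mathbb P\{T_r\ge g(\hat V_r)\text{ at some look}\}\le\kappa(p)\,\alpha(g).$$

*(b) Suppose that the experiment ends at a look, and that the final $\hat V_r$ converges in probability to a positive constant. Then for every $z$, the final statistic satisfies*

$$\limsup\mathbb P\{T_r\ge z\hat V_r^{1/2}\}\le\kappa(p)\,\bar\Phi(z).$$

*Both statements also hold for $-T_r$.*

Running the test at nominal level $\alpha/\kappa(p)$ therefore restores level $\alpha$. The correction depends only on the traffic cap. Since $\kappa(0)=1$, the usual calibration is recovered when the enrolled fraction is negligible. Table 1 shows that the cost is modest unless most of the platform is used.

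**Table 1.** Consequences of Theorem 4.1(b) for a two-sided 5% test, computed from the formula.

| Traffic cap $p$ | 0 | 0.125 | 0.25 | 0.5 | 0.9 |
|---|---|---|---|---|---|
| $\kappa(p)$ | 1 | 1.035 | 1.077 | 1.207 | 2.081 |
| Bound on the uncorrected error | 5% | 5.17% | 5.39% | 6.04% | 10.41% |
| Corrected critical value | 1.96 | 1.97 | 1.99 | 2.04 | 2.26 |

When no cap below one is fixed in advance, the correction can follow the traffic actually used.

**Theorem 4.2.** *Assume Conditions 1–3, with any $p\in[0,1]$. Let $f$ be the fraction of the platform enrolled in all arms at the current look. For $r=1,2$,*

$$\limsup\mathbb P\big\{|T_r|\ge R_{\alpha\sqrt{1-f}}(\hat V_r)\text{ at some look}\big\}\le\alpha.$$

The intervals $\hat\tau_r\pm R_{\alpha\sqrt{1-f}}(\hat V_r)/(H\sqrt n)$ thus cover $\tau$ at all looks simultaneously, with asymptotic probability at least $1-\alpha$. They become uninformative at $f=1$. A final analysis of a full rollout should instead use weights summing to one and Theorem 3.2.

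## 5 Sharpness of the Correction

A single platform shows that the factor cannot be improved. Take $K=d=1$ and $N$ divisible by four. Let the four values of $(Y_i(1),X_i)\in\{-1,1\}^2$ be equally frequent, and set $Y_i(0)=-Y_i(1)$.

Consider design sequences that satisfy Condition 3, split each batch evenly, and end at a look with $\hat V_1\to1$ in probability. The constants $L$ and $\varepsilon$ may depend on the sequence. Let $E_1(z)$ be the supremum of $\liminf\mathbb P(T_1\ge z\hat V_1^{1/2})$ over these sequences. Define $E_2(z)$ in the same way with $|T_1|$.

**Theorem 5.1.** *For this platform:*

*(a) If $p>0$, then $E_1(z)>\bar\Phi(z)$ for every $z>0$.*

*(b) If $0<p<1$, then*

$$\lim_{z\to\infty}\frac{E_1(z)}{\bar\Phi(z)}=\lim_{z\to\infty}\frac{E_2(z)}{2\bar\Phi(z)}=\kappa(p).$$

*(c) If $p=1$, then $E_1(z)=1$ for every $z>0$.*

*The statements about $E_1$ remain true if only the last batch may have positive weight.*

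With one weighted batch, the test is asymptotically the ordinary CUPED $z$-test on a fresh, balanced, completely randomized sample. The earlier data affect only when that sample is drawn and how large it is. If both are fixed in advance, the test is conservative. Theorem 5.1 shows that this guarantee depends on fixing them.

Part (b) identifies the smallest factor that is valid at all levels. We do not determine the exact worst-case error at a single fixed level when $0<p<1$.

## 6 Conclusions

The results lead to three recommendations.

- **Covariate mean.** Use the platform mean when it is available. With weights summing to one, a local mean adds $(\mathbb EG-p)\Delta^2/n$ to the variance, to first order.
- **Fixed total weight.** If the weights sum to one, use $\hat U_r$. The Wald interval is valid when $\hat U_r$ stabilizes, and the mixture interval is valid in general.
- **Combination tests and monitoring.** Divide the nominal level by $\kappa(p)$, or use Theorem 4.2 when there is no traffic cap.

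These guarantees are asymptotic. They assume that users are sampled individually and that potential outcomes do not depend on the time of enrollment.

## A Appendix

We first represent the experiment one user at a time and prove five lemmas. Constants $C$ do not depend on $n$. We use the following standard results; see [12] for the last three.

- *Hoeffding* [5, Theorem 4]. The expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement.
- *Burkholder–Doob.* For martingale differences $d_j$ and $q\ge2$, $\|\max_J|\sum_{j\le J}d_j|\|_q^2\le C_q\sum_j\|d_j\|_q^2$.
- *Dambis–Dubins–Schwarz (DDS).* A continuous local martingale $M$ starting at zero equals $\mathcal B(\langle M\rangle)$ for a Brownian motion on an extended space.
- *Girsanov.* If a change of measure has continuous density process $\mathcal E(M')$, then $M-\langle M,M'\rangle$ is a local martingale under the new measure. Brackets are unchanged.
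- *Ville.* A nonnegative local martingale starting at one reaches $1/\alpha$ with probability at most $\alpha$.

**Sequential representation.** In batch $b$, give the $l$-th slot of arm $k$ the time stamp $l/n_{bk}$. Order the slots by time stamp, breaking ties by arm. Fill the slots of successive batches with users $\pi(1),\pi(2),\dots$, where $\pi$ is a uniform permutation independent of the seed. This reproduces the law of the design.

Let $\mathcal F_j$ be generated by the seed and $\pi(1),\dots,\pi(j)$. The arm, batch, group sizes and weights at step $j$ are predictable, that is, $\mathcal F_{j-1}$-measurable. Define the column vector

$$D_i=(e_i(1),\,e_i(0),\,X_i-\bar X).$$

It has platform mean zero and bounded fourth moments. Its covariance matrix $\Gamma$ is block diagonal, because the residuals are orthogonal to $X$.

Fix $r$ and put $\ell=(1,\,-1,\,\mathbb I(r=2)(\theta_1-\theta_0))$. If step $j$ belongs to batch $b$ and arm $k$, let

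$$a_j=\frac{nw_b}{n_{bk}}\big(\mathbb I(k=1),\,-\mathbb I(k=0),\,\mathbb I(r=2)\gamma_{bk}(\theta_1-\theta_0)\big).$$

After the experiment stops, set $a_j=0$ up to step $n$. Let $\eta_j\ge0$ be the first coordinate of $a_j$. The $a_j$ are predictable, and they are bounded by Condition 3.

Over batch $b$, the $a_j$ sum to $nw_b\ell$ and the $\eta_j$ sum to $nw_b$. At time stamp $x$, the number of filled slots in arm $k$ is within one of $xn_{bk}$. Hence

$$\max_{J\le n}\Big|\sum_{j\le J}(a_j-\eta_j\ell)\Big|\le C.\tag{1}$$

Processes indexed by $n$ are defined at the points $t=J/n$ and interpolated linearly. Put

$$T^\circ_n(t)=n^{-1/2}\sum_{j\le nt}a_j^\top D_{\pi(j)},\qquad V_n^\circ(t)=n^{-1}\sum_{j\le nt}a_j^\top\Gamma a_j,\qquad H_n(t)=n^{-1}\sum_{j\le nt}\eta_j.$$

At the end of a batch, $T_n^\circ$ is $T_r$ computed with the true slopes, $V_n^\circ=V_r$, and $H_n=H$. Also,

$$\ell^\top\Gamma\ell=\sigma_\tau^2+\mathbb I(r=2)\Delta^2.\tag{2}$$

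Let $m_j$ be the mean of $D_i$ over the users not drawn in the first $j$ steps, so $m_0=0$. The variables $\xi_j=D_{\pi(j)}-m_{j-1}$ are martingale differences with bounded fourth moments. They satisfy

$$m_j=m_{j-1}-\frac{\xi_j}{N-j}\quad(j<N),\qquad \xi_N=0.\tag{3}$$

**Lemma A.1.** *Let $q\in\{2,4\}$, and let $y_1,\dots,y_N$ have mean zero and bounded $q$-th moment. For bounded predictable $c_j$,*

$$\Big\|\max_{J\le n}\Big|\sum_{j\le J}c_jy_{\pi(j)}\Big|\Big\|_q\le C\sqrt n.$$

*In addition,*

$$\sum_{j\le n}\mathbb E\big\|\mathbb E(\xi_j\xi_j^\top\mid\mathcal F_{j-1})-\Gamma\big\|\le C\sqrt n.\tag{4}$$

**Proof.** Let $\bar y_{j-1}$ be the mean over the users remaining before step $j$. These users form a simple random sample, so Hoeffding's comparison gives $\|\bar y_{j-1}\|_q\le C(N-j+1)^{-1/2}$. Since $N\ge n$, these bounds sum to at most $2C\sqrt n$.

Write $c_jy_{\pi(j)}=c_j(y_{\pi(j)}-\bar y_{j-1})+c_j\bar y_{j-1}$. Apply Burkholder–Doob to the first terms and Minkowski's inequality to the second. This proves the first claim.

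The conditional covariance in (4) is the mean of $D_iD_i^\top$ over the remaining users, minus $m_{j-1}m_{j-1}^\top$. Apply the bound on $\bar y_{j-1}$ with $q=2$ to the centered entries of $D_iD_i^\top$ and of $D_i$. The $j$-th term of (4) is then at most $C(N-j+1)^{-1/2}$, and summing proves (4). ∎

**Lemma A.2.** *With maxima taken over all looks,*

$$\mathbb E\max|T_r-T_n^\circ|^2\to0,\qquad \mathbb E\max\big(|\hat V_r-V_r|+|\hat\Delta^2-\Delta^2|\big)\to0.$$

**Proof.** Let $k\in\{0,1\}$, and let $c_j$ indicate that step $j$ belongs to arm $k$. Apply Lemma A.1 with $q=2$ to the centered entries of $D_i$ and $D_iD_i^\top$. The arm has at least $\varepsilon n$ users at a look. Therefore the maximal error of its first and second sample moments tends to zero in $L^2$. By Condition 2, the safeguard is inactive at all looks with probability tending to one, and $\hat\theta_k$ and $\hat\sigma_k^2$ are consistent uniformly over looks.

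Let $\Xi$ be the maximum over looks of the arm-$k$ average of $(Y_i(k)-\mu_k)^2$. It is bounded by a constant plus a term tending to zero in $L^2$, so $\Xi^2$ is uniformly integrable. The sample variance of least-squares fitted values is at most that of the outcomes. Together with the safeguard, this gives $|\hat\theta_k|^2+\hat\sigma_k^2\le C\Xi$. Thus

$$\mathbb E\max|\hat\theta_k-\theta_k|^4\to0,\qquad \mathbb E\max|\hat\sigma_k^2-\sigma_k^2|\to0.$$

The coefficients of $\sigma_k^2$ and $\Delta^2$ in $V_r$ are at most $L^2$, which proves the second claim.

Finally, $T_r-T_n^\circ$ is a sum of a fixed number of terms of the form

$$(\hat\theta_k-\theta_k)^\top n^{-1/2}\sum_{j\le J}c_j(X_{\pi(j)}-\bar X),$$

with bounded predictable $c_j$. Cauchy–Schwarz and Lemma A.1 with $q=4$ prove the first claim. ∎

**Lemma A.3.** *For bounded predictable vectors $h_j,h'_j$, put*

$$M_n^h(t)=n^{-1/2}\sum_{j\le nt}h_j^\top\xi_j,\qquad [h,h']_n(t)=n^{-1}\sum_{j\le nt}h_j^\top\Gamma h_j'.$$

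*For finitely many coefficient sequences, these processes and $H_n$ are jointly tight in $C[0,1]$. In any subsequential limit, the $M^h$ are continuous martingales for the joint filtration, and $\langle M^h,M^{h'}\rangle=[h,h']$.*

**Proof.** Burkholder–Doob gives $\mathbb E|M_n^h(t)-M_n^h(t')|^4\le C|t-t'|^2$. The other processes are uniformly Lipschitz and start at zero. This proves tightness.

On the grid, $M_n^h$ is a martingale. By (4), $M_n^hM_n^{h'}-[h,h']_n$ differs from a martingale by $O(n^{-1/2})$ in $L^1$. Both processes are bounded in $L^2$. Their martingale identities, tested against bounded continuous functions of the past, therefore pass to the limit. ∎

The next lemma is a Helmert transformation with predictable coefficients.

**Lemma A.4.** *Suppose that $H=1$. Let $\beta_j=n\ell-\sum_{l\le j}a_l$. Put $h_j=a_j-\beta_j/(N-j)$ for $j<N$, and $h_N=0$ if $n=N$. Then the $h_j$ are bounded and predictable. On every realization,*

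$$T_n^\circ(1)=M_n^h(1),\qquad \sum_{j\le n}\frac{N-j}{N-j+1}h_jh_j^\top=\sum_{j\le n}a_ja_j^\top-\frac{n^2}{N}\ell\ell^\top.$$

**Proof.** Predictability follows from the definition. Since $H=1$, we also have $\beta_j=\sum_{j<l\le n}a_l$. Hence $|\beta_j|\le C(n-j)$, and $h_j$ is bounded.

By (3), $D_{\pi(l)}=\xi_l-\sum_{j<l}\xi_j/(N-j)$. Substituting this into $T_n^\circ(1)$ and exchanging the sums gives the first identity.

Using $\beta_{j-1}=a_j+\beta_j$, direct expansion gives

$$\frac{N-j}{N-j+1}h_jh_j^\top=a_ja_j^\top+\frac{\beta_j\beta_j^\top}{N-j}-\frac{\beta_{j-1}\beta_{j-1}^\top}{N-j+1}.$$

For $j=N$, the middle term on the right is read as zero. Sum over $j$, using $\beta_0=n\ell$ and $\beta_n=0$. ∎

When $H$ is random, we remove the drift by a change of measure.

**Lemma A.5.** *Let $0<t_*\le1$ and $pt_*<1$. Every subsequence has a further subsequence along which $(T_n^\circ,V_n^\circ)\Rightarrow(T,V)$ in $C[0,t_*]^2$. The limit can be realized on a filtered space with probability $P$, an equivalent probability $Q$, and a $Q$-Brownian motion $Z$, such that:*

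1. *under $Q$, $T$ is a continuous local martingale with $T_0=0$ and $\langle T\rangle=V$;*
2. *$\langle T,Z\rangle$ is nondecreasing;*
3. *the density process of $Q$ with respect to $P$ is*

$$\Lambda_t=\sqrt{1-pt}\,\exp\Big\{\frac{pZ_t^2}{2(1-pt)}\Big\}.$$

**Proof.** *Depletion.* Define

$$\tilde\psi_n(j/n)=\sqrt n\,\ell^\top m_j,\qquad \tilde Z_n(j/n)=n^{-1/2}\sum_{l\le j}\ell^\top D_{\pi(l)}.$$

By (3), $\tilde\psi_n$ has the form $M_n^h$ with $h_j=-n\ell/(N-j)$. These coefficients are bounded up to time $t_*$. Apply Lemma A.3 to $M_n^a$, $M_n^\ell$ and $\tilde\psi_n$, and pass to a convergent subsequence. By Skorokhod's representation, we may take the convergence to be uniform and almost sure.

Let $s^2=\lim\ell^\top\Gamma\ell$, with $s\ge0$. By Lévy's characterization, $M^\ell=sW$ for a Brownian motion $W$. If $s=0$, adjoin an independent $W$. We have the exact identities

$$\tilde Z_n(j/n)=M_n^\ell(j/n)+\frac1n\sum_{l<j}\tilde\psi_n(l/n),\qquad \tilde\psi_n(j/n)=-\frac n{N-j}\tilde Z_n(j/n).$$

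In the limit they give $\tilde Z_t=sW_t-\int_0^tp\tilde Z_u(1-pu)^{-1}du$. This linear equation has a unique solution. Thus $\tilde Z=sZ$ and $\tilde\psi=s\psi$, where

$$Z_t=(1-pt)\int_0^t\frac{dW_u}{1-pu},\qquad \psi_t=-\frac{pZ_t}{1-pt},\qquad dZ_t=dW_t+\psi_t\,dt.$$

*Drift of the statistic.* Write $M=M^a$, and let $H_t$ be the limit of $H_n(t)$. Then $\langle M\rangle=V$. By (1), $[a,\ell]_n=H_n\,\ell^\top\Gamma\ell+O(1/n)$. Hence $\langle M,W\rangle_t=sH_t$, which is nondecreasing. For $s=0$ this identity holds by independence.

Next,

$$T_n^\circ(J/n)=M_n^a(J/n)+n^{-1/2}\sum_{j\le J}a_j^\top m_{j-1}.$$

Summation by parts, (1) and (3) give

$$\max_{J\le\lceil nt_*\rceil}\Big|\sum_{j\le J}(a_j-\eta_j\ell)^\top m_{j-1}\Big|\le C\sum_{j<\lceil nt_*\rceil}\frac{|\xi_j|}{N-j}.$$

The right side has bounded expectation. Up to a uniformly negligible error, the drift is therefore $\sum_{j\le J}(\eta_j/n)\,\tilde\psi_n((j-1)/n)$. The $H_n$ are uniformly Lipschitz, so this sum converges uniformly to $\int s\psi\,dH$. We obtain

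$$T=M+\int\psi\,d\langle M,W\rangle.$$

*Change of measure.* Itô's formula gives $d\log\Lambda_t=-\psi_t\,dW_t-\psi_t^2\,dt/2$. Thus $\Lambda=\mathcal E(-\int\psi\,dW)$. Under $P$, $Z_t$ is centered normal with variance $t(1-pt)$, so $\mathbb E_P\Lambda_t=1$. Hence $\Lambda$ is a true martingale and defines $Q$.

By Girsanov's theorem, $T$ and $Z$ are $Q$-local martingales with $\langle T\rangle=V$, $\langle Z\rangle_t=t$ and $\langle T,Z\rangle_t=sH_t$. ∎

### A.1 Proof of Theorem 3.1

Condition 3 and $H=1$ imply that arms 0 and 1 each end with at least $n/L$ users. The final analysis is therefore a look with $\varepsilon=1/L$.

Take $h$ from Lemma A.4. Since $\sum_{j\le n}(N-j+1)^{-1}\le1+\log n$, that lemma gives

$$[h,h]_n(1)=V_r-\frac nN\ell^\top\Gamma\ell+O\Big(\frac{\log n}n\Big)\tag{5}$$

on every realization. It also gives $\mathbb ET_n^\circ(1)=0$. Orthogonality of martingale differences, (4) and (5) yield

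$$\mathbb ET_n^\circ(1)^2=\mathbb EV_r-\frac nN\ell^\top\Gamma\ell+O(n^{-1/2}).$$

By Lemma A.2, $\sqrt n(\hat\tau_r-\tau)-T_n^\circ(1)\to0$ in $L^2$. Substituting (2) proves the bias and variance statements.

Finally, Cauchy–Schwarz gives

$$1=\Big(\sum_{b,k}w_b\gamma_{bk}\Big)^2\le\frac Gn\sum_{b,k}n_{bk}\le G.\qquad∎$$

### A.2 Proof of Theorem 3.2

Part (a) follows from Theorem 3.1 and Lemma A.2.

By (2), (5) and Lemma A.2, $\hat U_r=[h,h]_n(1)+p\sigma_\tau^2+o_{\mathbb P}(1)$. Lemmas A.3 and A.4, together with DDS, show that every subsequential limit of $(T_r,\hat U_r)$ has the form

$$\big(\mathcal B(\Theta),\ \Theta+p\sigma_\tau^2\big),\qquad \Theta=\langle M^h\rangle_1.$$

In part (b), $\Theta$ is the constant $u-p\sigma_\tau^2$, which proves the claim.

For part (c), put

$$\mathcal M(x,v)=\sqrt{\frac\rho{v+\rho}}\exp\Big\{\frac{x^2}{2(v+\rho)}\Big\}.$$

Then $|x|\ge R_\alpha(v)$ exactly when $\mathcal M(x,v)\ge1/\alpha$. Since $\partial_v\mathcal M+\frac12\partial_x^2\mathcal M=0$, the process $\mathcal M(\mathcal B(v),v)$ is a positive local martingale starting at one. As $R_\alpha$ is increasing, Ville's inequality gives

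$$\mathbb P\{|\mathcal B(\Theta)|\ge R_\alpha(\Theta+p\sigma_\tau^2)\}\le\mathbb P\{|\mathcal B(v)|\ge R_\alpha(v)\text{ for some }v\}\le\alpha.$$

The rejection region is closed, so the portmanteau theorem completes the proof. ∎

### A.3 Proof of Theorem 4.1

**Reduction to the limit.** Extend $g$ by $+\infty$ to negative arguments. By lower semicontinuity and compactness of $[0,1]$, the set

$$\mathcal C=\{(x,y)\in C[0,1]^2:\ x(t)\ge g(y(t))\text{ for some }t\}$$

is closed. By Lemma A.2, rejection in part (a) implies $(T_n^\circ+\epsilon_n,V_n^\circ+\epsilon_n')\in\mathcal C$. Here $\epsilon_n$ and $\epsilon_n'$ are the estimation errors at the first rejecting look, or zero if there is none, and both tend to zero in probability.

For part (b), let $v_0$ be the limit of $\hat V_r$. Take $g(v_0)=z\sqrt{v_0}$ and $g=+\infty$ elsewhere, so that $\alpha(g)=\bar\Phi(z)$. The same implication holds after absorbing $z(\hat V_r^{1/2}-v_0^{1/2})$ and $\hat V_r-v_0$ into the errors.

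By the Slutsky and portmanteau theorems, it suffices to prove $P(F)\le\kappa(p)\alpha(g)$, where $F=\{(T,V)\in\mathcal C\}$ and $(T,V)$ is a limit from Lemma A.5 with $t_*=1$.

**A monotone bound on the density.** Let $x^+=\max(x,0)$ and define

$$\lambda(x)=\frac1{\sqrt{1-p}}\exp\Big\{-\frac{p(x^+)^2}{2(1-p)}\Big\}.$$

This function is positive, bounded and nonincreasing, and it has a bounded continuous derivative. Moreover, $dP/dQ=1/\Lambda_1\le\lambda(Z_1)$. Integrating separately over the two half-lines gives

$$\mathbb E_Q\lambda(Z_1)=\frac1{2\sqrt{1-p}}+\frac12=\kappa(p).$$

Define a probability $Q'$ by $dQ'=\lambda(Z_1)\,dQ/\kappa(p)$. Then $P(F)\le\kappa(p)Q'(F)$.

**The drift under $Q'$ is nonpositive.** Let $\lambda_t(x)=\mathbb E\lambda(x+\sqrt{1-t}\,\zeta)$, with $\zeta$ standard normal. The density process of $Q'$ with respect to $Q$ is

$$\frac{\lambda_t(Z_t)}{\kappa(p)}=\mathcal E\Big(\int\nu\,dZ\Big)_t,\qquad \nu_t=\frac{\lambda_t'(Z_t)}{\lambda_t(Z_t)}\le0.$$

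By Girsanov's theorem, $T'=T-\int\nu\,d\langle T,Z\rangle$ is a continuous $Q'$-local martingale with bracket $V$. Since $\langle T,Z\rangle$ is nondecreasing, $T'\ge T$. DDS now gives

$$Q'(F)\le Q'\{T'_t\ge g(V_t)\text{ for some }t\}\le\alpha(g).$$

This proves both parts. For $-T_r$, negate all potential outcomes and keep the design fixed as a function of the users drawn. ∎

### A.4 Proof of Theorem 4.2

Take a limit from Lemma A.5. The process $\mathcal M(T_t,V_t)$ is a positive $Q$-local martingale starting at one. Hence $\Lambda_t\mathcal M(T_t,V_t)$ is a positive $P$-local martingale starting at one. Since $\Lambda_t\ge\sqrt{1-pt}$, Ville's inequality gives

$$P\Big\{\max_{t\le t_*}\sqrt{1-pt}\,\mathcal M(T_t,V_t)\ge1/\alpha\Big\}\le\alpha.$$

At step $nt$, the enrolled fraction is $f=(n/N)t$, which converges uniformly to $pt$. By Lemma A.2 and the portmanteau theorem, the asymptotic probability of a violation up to step $nt_*$ is at most $\alpha$. If $p<1$, take $t_*=1$.

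If $p=1$, take $t_*=1-\delta$ with $0<\delta<1/2$. For large $n$, every later look has $1-f\le2\delta$, so its boundary is at least $\{\rho\log(1/(2\delta))\}^{1/2}$. Lemmas A.1 and A.2 give $\mathbb E\max T_r^2\le C$, with $C$ independent of $\delta$. A later violation thus has probability at most $C/\log(1/(2\delta))$. Let $\delta\to0$. ∎

### A.5 Proof of Theorem 5.1

**One batch.** Write $y_i=Y_i(1)$. On this platform $\tau=0$, $\theta_0=\theta_1=0$ and $\sigma_k^2\to1$. With the true slopes, a balanced batch of size $m$ estimates $\tau$ by $2\bar y_b$, where $\bar y_b$ is the mean of $y$ over the whole batch.

Give the batch weight $w_b=\{v_bm/(4n)\}^{1/2}$, where the shares $v_b\ge0$ sum to one, and take $\gamma_b=(1/2,1/2)$. The batch contributes $\sqrt{v_b}\sqrt m\,\bar y_b$ to $T_n^\circ$ and $v_b+o(1)$ to $V_1$. In each design below, $m/n$ is bounded away from zero, so Condition 3 holds. By Lemma A.2, it suffices to study $T_n^\circ(1)$.

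Suppose that $N'$ users remain and that their mean of $y$ is $\bar y'$. Call $\omega=\sqrt{N'}\bar y'$ the state. It is a function of the earlier data, because $\sum_iy_i=0$. Let the next batch take a fraction $u$ of the remaining users, rounded to an even size. The hypergeometric central limit theorem gives the limiting conditional law

$$(\sqrt m\,\bar y_b,\ \omega_{\rm new})=\big(\sqrt u\,\omega+\sqrt{1-u}\,\zeta,\ \sqrt{1-u}\,\omega-\sqrt u\,\zeta\big),\tag{6}$$

where $\zeta$ is standard normal and independent of the past. The convergence is uniform for bounded $\omega$ and for $u$ in compact subsets of $(0,1)$. It can therefore be iterated over finitely many batches, since the rules below are almost everywhere continuous.

**A pilot and one test batch.** Start with a pilot of weight zero on a fraction $p'\in(0,p)$ of the platform. Its limiting state is $\omega\sim\mathcal N(0,p')$. Then draw one batch with share one and fraction $u=u(\omega)$. The budget is respected for large $n$ if $\sup u<(p-p')/(1-p')$. By (6), the limiting rejection probability is

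$$\mathbb E\,\bar\Phi\Big(\frac{z-\omega\sqrt{u}}{\sqrt{1-u}}\Big).\tag{7}$$

**Part (a).** Take $u=\delta^2$ when $\omega>0$, and $u=\delta^4$ otherwise. At $\delta=0$, expression (7) equals $\bar\Phi(z)$. By dominated convergence, its right derivative there is $\Phi'(z)\,\mathbb E\omega^+>0$. Any sufficiently small $\delta>0$ proves the claim.

**Part (b), one-sided test.** Fix $I>1$, let $\tilde\omega=\min\{\max(\omega,1/I),I\}$, and take $u=\tilde\omega^2/z^2$. This is feasible for large $z$. For fixed $\omega$, the argument in (7) is

$$z+\frac{\tilde\omega^2/2-\omega\tilde\omega}{z}+O(z^{-3}).$$

By Mills' ratio, the integrand divided by $\bar\Phi(z)$ tends to $\exp(\omega\tilde\omega-\tilde\omega^2/2)$. Apply Fatou's lemma as $z\to\infty$, and again as $I\to\infty$. This gives

$$\liminf_{z\to\infty}\frac{E_1(z)}{\bar\Phi(z)}\ge\mathbb E\,e^{(\omega^+)^2/2}=\frac12+\frac1{2\sqrt{1-p'}}.$$

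Let $p'\uparrow p$. Theorem 4.1(b) gives the matching upper bound.

**Part (b), two-sided test.** After the pilot, insert a batch with fraction $\delta$, and call its standardized mean $\zeta_1$. Give this batch and the last batch shares of $1/2$ each. For the last batch take $u=2\tilde\omega^2/z^2$, where $\tilde\omega$ now truncates $\omega\operatorname{sign}(\zeta_1)$ to $[1/I,I]$.

For fixed large $z$, let $\delta\to0$. By (6) and bounded convergence, $E_2(z)\ge\mathbb P(|T|\ge z)$, where

$$T=\frac{\zeta_1+\sqrt u\,\omega+\sqrt{1-u}\,\zeta_2}{\sqrt2}.$$

Here $\omega\sim\mathcal N(0,p')$ and the standard normal variables $\zeta_1,\zeta_2$ are independent. Changing all three signs leaves $u$ unchanged, so $T$ is symmetric.

Define $T^*$ in the same way, with $\operatorname{sign}(\zeta_1)$ replaced by one. Then $T=T^*$ when $\zeta_1>0$. By Cauchy–Schwarz,

$$\mathbb P(T^*\ge z,\ \zeta_1\le0)\le\mathbb P(\omega^2+\zeta_2^2\ge2z^2)\le e^{-z^2}=o(\bar\Phi(z)).$$

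Thus $E_2(z)\ge2\,\mathbb P(T^*\ge z)-o(\bar\Phi(z))$. Given $\omega$, the variable $T^*$ is normal with mean $\omega\tilde\omega/z$ and variance $1-\tilde\omega^2/z^2$, where $\tilde\omega$ is the one-sided truncation. This is the law analyzed in the one-sided case, so the same lower bound follows. The upper bound is Theorem 4.1(b) applied to both signs.

**Part (c).** Fix an integer $I$ and $\delta\in(0,1)$. Let every batch take the fraction $1-\delta$ of the remaining users, and let $\omega_b$ be the state after batch $b$. Let $b_*$ be the first $b\le I$ with $\omega_b>z+1$, or $I$ if there is none. Give share one to batch $b_*+1$ and share zero to all earlier batches, and then stop. The limiting enrolled fraction is at most $1-\delta^{I+1}<1$, so the design is feasible when $p=1$.

By (6), in the limit $n\to\infty$,

$$\omega_b=\sqrt\delta\,\omega_{b-1}-\sqrt{1-\delta}\,\zeta_b,\qquad T=\sqrt{1-\delta}\,\omega_{b_*}+\sqrt\delta\,\zeta_{b_*+1}.$$

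As $\delta\to0$, the states $\omega_1,\dots,\omega_I$ converge to independent standard normal variables, and $T-\omega_{b_*}\to0$. Therefore $E_1(z)\ge1-\Phi(z+1)^I$. Letting $I\to\infty$ completes the proof. ∎
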